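# Using Single Records without Noise Separation: Minimax Loading Estimation in Hybrid Reduced-Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Medical databases often contain a modest number $n$ of patients with a history and a much larger number $n_1$ with a single record. Hybrid & Integrative Reduced-Rank Regression (HiRRR) pools the two samples to estimate a shared rank-$r$ loading space for $q$ outcomes. Its error bound rests on a noise separation assumption that unequal outcome variances can already violate. We remove that assumption and determine what can be achieved without it. Suppose the single-record noise covariance is within distance $h$ of a block-diagonal matrix whose known blocks have maximal size $s$. Under mild sample size conditions, the minimax error in operator norm is of order
$$\min\Big\{1,\ \sqrt{q/n},\ \sqrt{q/n_1}+h+\sqrt{(r+s)/n}\Big\}.$$
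This rate is attained in polynomial time, with no incoherence condition on the loadings. Every rotation-equivariant estimator, including HiRRR with any weight, is limited to $\sqrt{q/n}$ even under diagonal noise. We also give an estimator that adapts to unknown blocks and is minimax for bounded rank.

## 1 Introduction

Patients with only one recorded encounter have outcomes but no historical predictors, so regression analyses usually discard them. Yin, Sacco, Aseltine, Wang and Chen (2025) observed that their outcomes still carry information about the loading space of a reduced-rank model. Their HiRRR estimator gives these patients a weight $\lambda$, and their main result (Theorem 4.2 there) bounds its subspace error by a multiple of $\sqrt{q/(n+\lambda n_1)}$.

That theorem assumes *noise separation*: the unknown loading space must be nearly invariant under a weighted sum of the two noise covariances. The assumption effectively requires the bias of pooling to be smaller than the claimed error. It leaves open how much single records help when outcomes have unequal variances or correlated errors.

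Two lines of work address parts of this question. Ma and Ma (2024), Baharav et al. (2025) and Ma, Gao, Ma and Duan (2026) analyze stacked, weighted and penalized spectral estimators for several samples with related subspaces. These estimators are rotation-equivariant, which we show prevents them from gaining in the worst case here. Heteroskedastic PCA (Zhang, Cai and Wu, 2022; Zhou and Chen, 2023) removes the bias within one sample, and Zhang et al. also allow bias on a known set of off-diagonal entries. Those guarantees require incoherent loadings. Some such condition is unavoidable with one sample, because factor models can be unidentified or weakly identified (Anderson and Rubin, 1956; Cox, 2017). Factor models with covariates are classical (Jöreskog and Goldberger, 1975), but we know of no result on how many subjects with covariates are needed to replace incoherence.

Our approach gives the two samples different tasks. The single records, with a little help from the multi-record sample, locate a space of dimension $O(r)$ that nearly *contains* the loadings. The multi-record sample then estimates the loadings inside that space. Consistency therefore needs only $n\gg r+s+\log q$ patients with histories, provided that $n_1\gg q$, $h\to0$ and the design rank is a small fraction of $n$. The resulting rate is sharp in $n,n_1,q,r,s$ and $h$.

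Section 2 gives two motivating examples, and Section 3 sets up the model and criterion. Section 4 contains the algorithm and main results, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Problem Description & Motivating Examples

Take one factor with unit loading vector $b$ and variance $\sigma^2$. A single record then has covariance $\sigma^2bb^{\mathsf T}+\widetilde\Sigma_e$. Suppose $\widetilde\Sigma_e$ is diagonal.

First let $\sigma=1$ and $b=\mathbf 1/\sqrt q$. Give half of the outcomes noise variance $1+a$ and the other half $1-a$, where $0<a<1$. The leading eigenvector of the covariance makes an angle $\frac12\arctan(2a)$ with $b$. For fixed $n$, $q$ and $\lambda>0$, HiRRR converges to this wrong direction as $n_1\to\infty$.

Next let $b=(\cos\vartheta,\sin\vartheta,0,\dots,0)^{\mathsf T}$ and $\sigma^2=1/\sin2\vartheta$, with $\vartheta$ near $\pi/4$. The off-diagonal covariances do not depend on $\vartheta$, and the noise can absorb the change on the diagonal. No number of Gaussian single records identifies $b$. Within this family, however, only one parameter is left undetermined, however large $q$ is. Our results show that the remaining ambiguity is always small in a similar sense.

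## 3 Hybrid Learning without Noise Separation

### 3.1 Setup & Formulation

We use the model of Yin et al. (2025, Section 4.2):
$$Y=XAB^{\mathsf T}+E\in\mathbb R^{n\times q},\qquad \widetilde Y=\widetilde LB^{\mathsf T}+\widetilde E\in\mathbb R^{n_1\times q},\qquad B^{\mathsf T}B=I_r,\quad 1\le r<q .$$
The design $X$ is fixed and has rank $r_x$. The rows of $E,\widetilde E,\widetilde L$ are sub-Gaussian with unknown covariances $\Sigma_e,\widetilde\Sigma_e,\Sigma_L$. The eigenvalues of $\Lambda=A^{\mathsf T}X^{\mathsf T}XA/n$ and of $\Sigma_L$ lie in $[1/\kappa,\kappa]$. These conditions are stated formally as Assumptions 1–3 in Appendix B.1. The target is $P=BB^{\mathsf T}$, and $r$ and $\kappa$ are known.

We write $\|\cdot\|$ for the Euclidean or operator norm. The orthogonal projection onto a space $V$, or onto the column space of a matrix $V$, is $P_V$. The coordinate subspace indexed by $G$ is $\mathbb R^G$.

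The HiRRR estimator $\widehat P_{\rm Hi}$ projects onto the top $r$ eigenvectors of $Y^{\mathsf T}P_XY+\lambda\widetilde Y^{\mathsf T}\widetilde Y$. Noise separation, which is Assumption 4 of Yin et al., requires an eigengap and
$$\|(I-P)(r_x\Sigma_e+\lambda n_1\widetilde\Sigma_e)P\|=o\big(\sqrt{q(n+\lambda n_1)}\big).$$
We impose neither requirement.

Fix any partition $G_1,\dots,G_m$ of the outcomes, for instance into diagnostic categories, and put
$$s=\max_j|G_j|,\qquad h=\min\{\|\widetilde\Sigma_e-S\|:\ S\text{ is block diagonal for this partition}\}.$$
These definitions do not restrict the noise. Uncorrelated errors correspond to $(s,h)=(1,0)$, and every covariance is covered by $(s,h)=(q,0)$. For a matrix $N$, let $N_j$ denote its rows in $G_j$ and $N_{jj}$ its $j$th diagonal block.

### 3.2 Estimation Criterion

Define
$$\widehat\Sigma=\frac{\widetilde Y^{\mathsf T}\widetilde Y}{n_1},\qquad 
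\widehat\Gamma=\frac1nY^{\mathsf T}\Big\{P_X-\frac{r_x}{n-r_x}(I-P_X)\Big\}Y. \tag{1}$$
Put $\Phi=B\Sigma_LB^{\mathsf T}$ and $\Gamma=B\Lambda B^{\mathsf T}$. Then $\mathbb E\widehat\Sigma=\Phi+\widetilde\Sigma_e$. The matrix in braces has trace zero, so $\mathbb E\widehat\Gamma=\Gamma$ for every $\Sigma_e$.

For a subspace $V$, the *fit in $V$* consists of the top $r$ eigenvectors of $\widehat\Gamma_V=P_V\widehat\Gamma P_V$. Its error is of order at most
$$\beta(V)+\sqrt{\dim V/n},\qquad\text{where }\ \beta(V)=\|(I-P_V)B\|.$$
The task is to make $\beta(V)$ and $\dim V$ small together.

We also use a comparison rule. Let $\operatorname{Sel}_\rho(P_1,P_2)$ equal $P_2$ if $\|P_1-P_2\|\le2\rho$, and $P_1$ otherwise. By the triangle inequality,
$$\|P_1-P\|\le\rho\quad\Longrightarrow\quad\|\operatorname{Sel}_\rho(P_1,P_2)-P\|\le\min\{3\rho,\ \|P_2-P\|\}. \tag{2}$$

## 4 Computation & Theoretical Results

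### 4.1 Computational Algorithm

The algorithm uses a confidence parameter $t\ge1$, a number $K\ge0$ of refinement rounds, and a constant $\gamma\in(0,1/4]$ depending only on $\kappa$. Put $\eta=n_1^{-1/2}$.

Appendix A.2 gives a routine Reweight. From any $U\in\mathbb R^{q\times k}$ it computes a block-diagonal matrix $0\prec W\preceq I$ and a matrix $0\preceq R\preceq I$ such that, for all $j$,
$$\|(I-R)WU\|\le\eta,\qquad \|R_j\|^2\le\|R_{jj}\|\le\gamma^2,\qquad \dim\mathcal N(W)\le3k/\gamma^2. \tag{3}$$
Here $\mathcal N(W)$ is spanned by the eigenvectors of $W$ with eigenvalue below $1/2$. In effect, the routine makes $U$ incoherent while strongly downweighting only $O(k)$ directions.

Round $0$ uses one fold of multi-record rows, and each later round uses two. The folds are disjoint and fixed in advance. Each fold of round $\ell$ has at least $n/\{8(K+1-\ell)^2\}$ rows and supplies its own version of $\widehat\Gamma$. When $K=0$, the only fold is the whole sample.

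**Algorithm 1.**

1. *Completion.* Draw $\lceil2t\rceil$ independent uniform two-colorings of the groups. For each coloring and each $\tau\in\{\eta,2\eta,4\eta,\dots\}\cap(0,2]$, replace every diagonal block $\widehat\Sigma_{jj}$ by
$$\widehat\Sigma_{G_j,\mathcal J}\,(\widehat\Sigma_{\mathcal I,\mathcal J})^+_\tau\,\widehat\Sigma_{\mathcal I,G_j}.$$
Here $\mathcal I$ and $\mathcal J$ are the outcomes of the two colors outside $G_j$, and $(\cdot)^+_\tau$ is the pseudoinverse after discarding singular values at most $\tau$. The replacement is zero if either set is empty. Keep the completed matrix with the smallest $(17r+1)$th singular value, interpreted as zero if $17r\ge q$. Write its best approximation of rank at most $17r$ as $\widehat\Phi=UO^{\mathsf T}$, where $O$ has at most $17r$ orthonormal columns.

2. *Screening.* Using the whole multi-record sample, set $\mathcal H=\{j:\|\widehat\Gamma_{jj}\|>\gamma^2/(2\kappa)\}$.

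3. *Round $0$.* Let $J$ be the coordinate projection that deletes the groups in $\mathcal H$, and compute $(W,R)=\mathrm{Reweight}(JU)$. Let $\widehat B^{(0)}$ be the fit in
$$V_0=\operatorname{col}(U)+\mathcal N(W)+\sum_{j\in\mathcal H}\mathbb R^{G_j}.$$

4. *Rounds $\ell=1,\dots,K$.* Compute $(W,R)=\mathrm{Reweight}([U,\widehat B^{(\ell-1)}])$ and $F=(I-R)W$. On the first fold, form
$$\widehat N^{[j]}=F_j\widehat\Gamma\,[F_j^{\mathsf T},\ \widehat B^{(\ell-1)}],\qquad j\in\mathcal H.$$
Pool the singular values of these matrices and keep the largest $18r$, or all if there are fewer. Let $\mathcal U$ be spanned by the corresponding left singular vectors, each placed in its space $\mathbb R^{G_j}$. On the second fold, let $\widehat B^{(\ell)}$ be the fit in
$$V_\ell=\operatorname{col}(U)+\mathcal N(W)+W^{-1}\mathcal U.$$

5. *Output.* Let $\widehat P_{\rm mr}$ project onto the whole-sample fit in $\mathbb R^q$. With $C_1$ from Lemma B.1, put $\rho_0=4\kappa C_1\sqrt{(q+t)/n}$ and return
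$$\widehat P=\operatorname{Sel}_{\rho_0}\big(\widehat P_{\rm mr},\ \widehat B^{(K)}\widehat B^{(K)\mathsf T}\big).$$

The algorithm performs polynomially many matrix decompositions and does not use $h$.

### 4.2 Theoretical Results

Call a set of multi-record rows *regular* if it satisfies Assumption 2 and its design rank is at most half its size.

**Theorem 4.1 (Subspace Error without Noise Separation).** *Let Assumptions 1–3 hold, and let the multi-record sample and its folds be regular. Put*
$$d_K=r+s+4^{-K}\min(rs,n).$$
*There are constants $\gamma,C_0,C$, depending only on $\kappa$, such that if $n\ge C_0\log q$, then with probability at least $1-5e^{-t}$,*
$$\|\widehat P-P\|\le\rho(h):=C\min\left\{\sqrt{\frac{q+t}{n}},\ \ \sqrt{\frac{q+t}{n_1}}+h+\sqrt{\frac{d_K+t}{n}}\right\}. \tag{4}$$
*On the same event, for every $\bar h\in[h,\infty]$ and every HiRRR weight $\lambda$,*
$$\|\operatorname{Sel}_{\rho(\bar h)}(\widehat P,\widehat P_{\rm Hi})-P\|\le\min\{3\rho(\bar h),\ \|\widehat P_{\rm Hi}-P\|\}. \tag{5}$$

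By (5), given any upper bound on $h$, one estimator has the new guarantee and is no worse than HiRRR. In particular, it inherits the bound of Yin et al. whenever noise separation holds.

For $K=0$, the only conditions added to their Assumptions 1–3 are $r_x\le n/2$ and $n\ge C_0\log q$. This choice already gives $d_K\asymp r+s$ when $r$ or $s$ is bounded. Their Assumption 2 forces bounded $r$, since it requires both $\|A^{\mathsf T}x_i\|=O(1)$ and $\Lambda\succeq c_1I_r$. In general, $d_K\le2(r+s)$ as soon as $4^K\ge\min\{r,s,n/(r+s)\}$.

To state optimality, fix $X$ with $r_x\ge r$ and fix the partition. Let $\mathcal P(h)$ consist of the Gaussian models in which $\Lambda,\Sigma_L,\Sigma_e,\widetilde\Sigma_e$ have eigenvalues in $[1/3,3]$ and $\widetilde\Sigma_e$ is within $h$ of a block-diagonal matrix. The minimax error of a class $\mathcal P$ is
$$\mathfrak R(\mathcal P)=\inf\Big\{x:\ \text{some estimator }\bar P\text{ has }\sup_{\mathcal P}\Pr(\|\bar P-P\|>x)\le1/10\Big\}.$$

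**Theorem 4.2 (Minimax Rate).** *There are absolute constants $c,C>0$ such that the following holds for every partition and every design with $r\le r_x\le cn$. If $n\ge C\log q$, then*
$$\mathfrak R(\mathcal P(h))\asymp\min\left\{1,\ \sqrt{\frac qn},\ \sqrt{\frac q{n_1}}+h+\sqrt{\frac{r+s}{n}}\right\}, \tag{6}$$
*with absolute implied constants, and a polynomial-time estimator attains this rate. If $n\le c\log q$, then $\mathfrak R(\mathcal P(h))\asymp1$ for all $n_1$ and $h$.*

For $h=0$, the rate is $\sqrt{q/(n+n_1)}+\sqrt{(r+s)/n}$, truncated at one. Each single record is thus worth as much as a multi-record patient, up to constants, until the total sample size reaches $nq/(r+s)$. Beyond that point, more single records do not improve the rate.

The methods discussed in the Introduction do not attain (6). Call an estimator *rotation-equivariant* if $\bar P(YO,\widetilde YO)=O^{\mathsf T}\bar P(Y,\widetilde Y)O$ almost surely for every orthogonal $O$. HiRRR has this property for every $\lambda$.

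**Proposition 4.3 (Limits of Pooling and of Either Sample Alone).** *Consider $\mathcal P(0)$ with singleton groups. Any estimator that is rotation-equivariant, or that ignores $\widetilde Y$, has error at least $c\min(1,\sqrt{q/n})$ with probability at least $1/7$ under some model in the class. For an estimator that ignores $Y$, the same holds with error at least $c$. Here $c>0$ is absolute.*

For example, take $r=s=r_x=1$, $n\asymp q^{1/2}$ and $n_1\asymp q^{3/2}$. All of these estimators have worst-case error bounded away from zero, while Algorithm 1 has error $O_{\mathbb P}(q^{-1/4})$.

Finally, the groups need not be known. Let $h_s$ be the smallest value of $h$ over all partitions into groups of size at most $s$.

**Theorem 4.4 (Unknown Groups).** *Let Assumptions 1–3 hold with $r_x\le n/2$. There is an estimator, depending only on the data and on $r,\kappa,t$, whose error is, with probability at least $1-2e^{-t}$, at most*
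$$C\min\left\{\sqrt{\frac{q+t}n},\ \ \sqrt{\frac{q+t}{n_1}}+\min_{1\le s\le q}\left[h_s+\sqrt{\frac{rs\log(eq/s)+t}{n}}\right]\right\},$$
*where $C$ depends only on $\kappa$. Conversely, for $2\le s\le q$, the union of the classes $\mathcal P(h)$ over all partitions into groups of size at most $s$ has minimax error at least*
$$c\min\left\{1,\ \sqrt{\frac qn},\ \sqrt{\frac q{n_1}}+h+\sqrt{\frac{r+s\log(eq/s)}n}\right\}.$$

The two bounds match when $r$ is bounded.

## 5 Discussion

Single records remain useful without noise separation, even when they cannot identify the loadings. They can absorb the cost of the ambient dimension $q$, leaving the multi-record sample a problem of effective dimension $r+s$.

Several questions remain. Like the theorem of Yin et al., our results concern the linear model with signal strengths of constant order, so they do not cover logistic links or vanishing factors. The estimator in Theorem 4.4 uses exhaustive search, and its bounds leave a gap when $r$ grows. The constants in Algorithm 1 were chosen for the proof, and we have not studied its numerical performance.

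# Appendix

## A Details of Computation

The two subroutines adapt existing ideas. Recovering a diagonal entry from two disjoint sets of rows underlies the identification argument of Anderson and Rubin (1956). Musco et al. (2021) study low-rank plus diagonal approximation with relaxed rank. The leverage count in A.1 and the reweighting in A.2 are block versions of Theorem 1 and Lemma 1 of Cohen et al. (2015). The iteration in A.2 has the form of a regularized scatter iteration (Maronna, 1976). We prove the versions we need.

### A.1 The Completion Step

**Lemma A.1.** *Suppose $\widehat\Sigma=\Phi+S+\Delta$, where $S$ is block diagonal, $\|\Delta\|\le\varepsilon$ and $\eta\le\varepsilon\le1$. With probability at least $1-e^{-t}$ over the colorings, there is a block-diagonal $D$ with*
$$\operatorname{rank}D\le18r,\qquad\|\Phi-\widehat\Phi-D\|\le26\varepsilon. \tag{7}$$

*Proof.* Consider one coloring and a group $j$. Set the rows of $B$ outside $\mathcal I\cup G_j$ to zero, and let $H^{(j)}$ project onto the column space of the result. This projection does not depend on the color of $j$. For all $j$ of the first color it is one and the same projection, of rank at most $r$. Hence
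$$\mathbb E\sum_j\operatorname{Tr}H^{(j)}_{jj}=2\,\mathbb E\sum_{j\text{ of first color}}\operatorname{Tr}H^{(j)}_{jj}\le2r.$$
Let $\mathcal X_j\subset\mathbb R^{G_j}$ be spanned by the eigenvectors of $H^{(j)}_{jj}$ with eigenvalue at most $1/2$. Its codimension is at most $2\operatorname{Tr}H^{(j)}_{jj}$.

For a unit $x\in\mathcal X_j$, solve $(I-H^{(j)}_{jj})w=x$ in $\mathcal X_j$ and put $z=(I-H^{(j)})w$. Then $z$ is supported on $\mathcal I\cup G_j$ and equals $x$ on $G_j$. Also $B^{\mathsf T}z=0$ and $\|z\|^2=w^{\mathsf T}x\le2$. Therefore $B_j^{\mathsf T}x=B_{\mathcal I}^{\mathsf T}a$ for some $\|a\|\le1$.

The second color similarly gives a space $\mathcal Y_j$ whose unit vectors satisfy $B_j^{\mathsf T}y=B_{\mathcal J}^{\mathsf T}b$ with $\|b\|\le1$. The codimensions of all the $\mathcal X_j$ and $\mathcal Y_j$ have expected sum at most $8r$. By Markov's inequality, with probability at least $1-2^{-2t}\ge1-e^{-t}$, some drawn coloring has sum at most $16r$. Fix this coloring and a grid value $\tau\in[\varepsilon,2\varepsilon]$, and call the completed matrix $\check\Phi$.

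Put $N=\widehat\Sigma_{\mathcal I,\mathcal J}$. Since $S$ vanishes between different groups,
$$x^{\mathsf T}\widehat\Sigma_{G_j,\mathcal J}=a^{\mathsf T}N+\zeta_1^{\mathsf T},\qquad\widehat\Sigma_{\mathcal I,G_j}y=Nb+\zeta_2,\qquad\|\zeta_1\|,\|\zeta_2\|\le2\varepsilon.$$
Moreover, $x^{\mathsf T}\Phi_{jj}y=a^{\mathsf T}\Phi_{\mathcal I,\mathcal J}b$ is within $\varepsilon$ of $a^{\mathsf T}Nb$. We have $\|NN_\tau^+N-N\|\le\tau$ and $\|N_\tau^+\|\le1/\tau$, and $NN_\tau^+$ and $N_\tau^+N$ are projections. Thus
$$|x^{\mathsf T}(\check\Phi_{jj}-\Phi_{jj})y|\le\varepsilon+\tau+4\varepsilon+4\varepsilon^2/\tau\le10\varepsilon.$$
So the block-diagonal part of $\check\Phi-\Phi$ is within $10\varepsilon$ of a matrix of rank at most $16r$. The remaining part has norm at most $2\varepsilon$. It follows that $\sigma_{17r+1}(\check\Phi)\le12\varepsilon$.

The selected completion satisfies the same inequality and equals $\widehat\Sigma-S'$ for some block-diagonal $S'$. Hence $\|\Phi-\widehat\Phi-(S'-S)\|\le13\varepsilon$. Since $\operatorname{rank}(\Phi-\widehat\Phi)\le18r$, at most $18r$ singular values of $S'-S$ exceed $13\varepsilon$. Discarding the others block by block gives $D$. ∎

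### A.2 The Reweighting Step

For $\Omega\succ0$, define a block-diagonal $W(\Omega)$ and a map $f$ by
$$W(\Omega)_{jj}=(I+2\gamma^{-2}U_j\Omega U_j^{\mathsf T})^{-1/2},\qquad f(\Omega)=\{\eta^2I+U^{\mathsf T}W(\Omega)^2U\}^{-1}.$$
Start from $\Omega=(\eta^2+\|U\|^2)^{-1}I$, and replace $\Omega$ by $f(\Omega)$ until $f(\Omega)\preceq2\Omega$. Return $W=W(\Omega)$ and $R=WUf(\Omega)U^{\mathsf T}W$.

**Lemma A.2.** *For any partition and any $\gamma\in(0,1)$, the routine stops after at most $k\log_2(1+\|U\|^2/\eta^2)$ replacements, and (3) holds.*

*Proof.* Inversion reverses the semidefinite order, so $f$ preserves it. The starting value satisfies $\Omega\preceq f(\Omega)$. Hence the iterates increase, and they are bounded by $\eta^{-2}I$. Each replacement at least doubles the determinant, which bounds the number of replacements.

The singular value decomposition of $WU$ gives $0\preceq R\preceq I$, $\operatorname{Tr}R\le k$ and
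$$\|(I-R)WU\|\le\sup_{\sigma\ge0}\frac{\eta^2\sigma}{\eta^2+\sigma^2}\le\eta.$$
By definition, $I-W_{jj}^2=2\gamma^{-2}W_{jj}U_j\Omega U_j^{\mathsf T}W_{jj}$. At termination $\Omega\preceq f(\Omega)\preceq2\Omega$, so
$$\tfrac12\gamma^2(I-W_{jj}^2)\preceq R_{jj}\preceq\gamma^2(I-W_{jj}^2).$$
The right inequality and $R^2\preceq R$ give the middle part of (3). The left inequality gives $\operatorname{Tr}(I-W^2)\le2k/\gamma^2$. Each eigenvalue of $W$ below $1/2$ contributes more than $3/4$ to this trace, which gives the last part. ∎

## B Proofs

### B.1 Technical Assumptions & Proof of Theorem 4.1

Fix $\kappa\ge1$. A random vector is $\kappa$-sub-Gaussian if its inner product with each unit vector has $\psi_2$-norm at most $\kappa$.

**Assumption 1 (Noise).** The matrices $E$ and $\widetilde E$ are independent, and each has i.i.d. centered $\kappa$-sub-Gaussian rows.

**Assumption 2 (Multi-record signal).** The eigenvalues of $\Lambda=A^{\mathsf T}X^{\mathsf T}XA/n$ lie in $[1/\kappa,\kappa]$.

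**Assumption 3 (Single-record signal).** The matrix $\widetilde L$ is independent of $(E,\widetilde E)$ and has i.i.d. centered $\kappa$-sub-Gaussian rows. The eigenvalues of their covariance $\Sigma_L$ lie in $[1/\kappa,\kappa]$.

Below, $C$ depends only on $\kappa$, while $C_\gamma$ may also depend on $\gamma$. Write $\phi(x)=\sqrt x+x$.

**Lemma B.1 (Concentration).** *There is $C_1=C_1(\kappa)\ge1$ with the following property. If $r_x\le n/2$, $V$ is a fixed subspace and $u\ge1$, then each of the bounds*
$$\|P_V(\widehat\Gamma-\Gamma)P_V\|\le C_1\phi\Big(\frac{\dim V+u}{n}\Big),\qquad\|\widehat\Sigma-\Phi-\widetilde\Sigma_e\|\le C_1\phi\Big(\frac{q+u}{n_1}\Big)$$
*holds with probability at least $1-e^{-u}$. The first also applies to a regular fold, with that fold's size and $\Lambda$.*

*Proof.* Let $z$ have independent centered coordinates of $\psi_2$-norm at most $2\kappa$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, with probability at least $1-2e^{-x}$,
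$$|z^{\mathsf T}Mz-\mathbb Ez^{\mathsf T}Mz|\le C(\|M\|_F\sqrt x+\|M\|x).$$
Let $M$ be the matrix in braces in (1), so that $\operatorname{Tr}M=0$, $\|M\|\le1$ and $MX=X$. For a unit $v$ and $z=Ev$,
$$n\,v^{\mathsf T}(\widehat\Gamma-\Gamma)v=2(XAB^{\mathsf T}v)^{\mathsf T}z+z^{\mathsf T}Mz.$$
Both terms are centered, and the first has $\psi_2$-norm at most $C\sqrt n$. So their sum has absolute value at most $C(\sqrt{nx}+x)$ with probability at least $1-4e^{-x}$.

Take a union bound over a $1/4$-net of the unit sphere of $V$ with at most $9^{\dim V}$ points. The norm of a symmetric operator on $V$ is at most twice its largest absolute quadratic form on the net. This proves the first bound. For the second, use $z=\widetilde Yv$ and $M=I$. ∎

**Lemma B.2 (Perturbation).** *For symmetric $N$, the projection $\bar P$ onto its top $r$ eigenvectors satisfies $\|\bar P-P\|\le2\kappa\|N-\Gamma\|$. Moreover,*
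$$\|\widehat\Gamma_V-\Gamma\|\le\|P_V(\widehat\Gamma-\Gamma)P_V\|+2\kappa\beta(V).$$

*Proof.* By Weyl's inequality, $\|(I-\bar P)N\|\le\|N-\Gamma\|$. Hence $\|(I-\bar P)B\Lambda\|\le2\|N-\Gamma\|$. For projections of equal rank, $\|\bar P-P\|=\|(I-\bar P)B\|$, which proves the first claim. The second follows from $\Gamma-P_V\Gamma P_V=(I-P_V)\Gamma+P_V\Gamma(I-P_V)$. ∎

We now prove Theorem 4.1. The two lemmas give $\|\widehat P_{\rm mr}-P\|\le\rho_0$ with probability at least $1-e^{-t}$. Put $\theta_\ell=\|\widehat B^{(\ell)}\widehat B^{(\ell)\mathsf T}-P\|$. By (2), it suffices to bound $\theta_K$ by a multiple of the second entry of the minimum in (4). Define
$$\varepsilon=h+C_1\phi\big((q+t)/n_1\big),\qquad\delta=\sqrt{(r+s+t)/n}.$$
Since $\theta_K\le1$, we may assume that $\varepsilon\le1$ and that $\delta$ is below a small constant depending on $\kappa$ and $\gamma$. Note that $\eta\le\varepsilon$. By Lemmas B.1 and A.1, (7) holds with probability at least $1-2e^{-t}$.

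**Screening:**

Apply Lemma B.1 to each $\mathbb R^{G_j}$ with $u=t+\log q$. For large $C_0$, with probability at least $1-e^{-t}$,
$$\max_j\|\widehat\Gamma_{jj}-B_j\Lambda B_j^{\mathsf T}\|\le\gamma^2/(4\kappa).$$
On this event,
$$\|B_j\|\le\gamma\ \text{ for }j\notin\mathcal H,\qquad\mathcal H\subset\mathcal H_+:=\{j:\|B_j\|\ge\gamma/(2\kappa)\}. \tag{8}$$
The set $\mathcal H_+$ is deterministic, and $|\mathcal H_+|\le4\kappa^2r/\gamma^2$ because $\|B\|_F^2=r$.

**Bounding the noise in all rounds:**

The set $\mathcal H$ depends on every fold. To handle this, consider running the rounds with each fixed subset of $\mathcal H_+$ in its place. In such a run, each of the spaces $V_\ell$ and $\operatorname{col}[F_j^{\mathsf T},\widehat B^{(\ell-1)}]$ is independent of the fold on which it is used. By (3), their dimensions are at most $C_\gamma rs$ in round $0$ and $C_\gamma(r+s)$ in later rounds.

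Put $a_\ell=K+1-\ell$, and apply Lemma B.1 conditionally with $u=t+2|\mathcal H_+|+a_\ell$. The total failure probability is at most
$$2^{|\mathcal H_+|}(|\mathcal H_+|+1)\,e^{-t-2|\mathcal H_+|}\sum_{a\ge1}e^{-a}\le e^{-t}.$$
By (8), the bounds apply to the actual run. In round $\ell\ge1$, each of these compressions of $\widehat\Gamma-\Gamma$ therefore has norm at most $\nu_\ell:=C_\gamma a_\ell^3\delta$.

The events used so far fail with total probability at most $5e^{-t}$. The rest of the proof is deterministic.

**Bounding $\theta_0$:**

Put $Z=WJD$ and $T=(I-R)WJB$. The matrix $Z$ is block diagonal and vanishes on the groups in $\mathcal H$. Multiplying the difference in (7) by $(I-R)WJ$ and using (3) gives
$$\|T\Sigma_LB^{\mathsf T}-(I-R)Z\|\le27\varepsilon. \tag{9}$$
In particular, $\|T\Sigma_L\|\le\|Z\|+27\varepsilon$. The $j$th diagonal block of $(I-R)Z$ is $(I-R_{jj})Z_{jj}$. For $j\notin\mathcal H$, (3), (8) and (9) therefore imply
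$$(1-\gamma^2)\|Z_{jj}\|\le\gamma(\|Z\|+27\varepsilon)+27\varepsilon.$$
Since $\|Z\|=\max_j\|Z_{jj}\|$ and $\gamma\le1/4$, we get $\|Z\|\le50\varepsilon$.

A unit vector $v\perp V_0$ satisfies $v^{\mathsf T}\widehat\Phi=0$, $Jv=v$ and $\|W^{-1}v\|\le2$. So $v^{\mathsf T}D=(W^{-1}v)^{\mathsf T}Z$ has norm at most $100\varepsilon$, and (7) gives $\|v^{\mathsf T}\Phi\|\le126\varepsilon$. Hence $\beta(V_0)\le126\kappa\varepsilon$. Lemma B.2 now yields
$$\theta_0\le C\varepsilon+C_\gamma(K+1)^3\big\{\delta+\min(1,\sqrt{rs/n})\big\}, \tag{10}$$
where we use $\theta_0\le1$ if $rs>n$.

**Contraction in round $\ell\ge1$:**

Write $\theta=\theta_{\ell-1}$ and $\widehat B=\widehat B^{(\ell-1)}$. With this round's $W,R,F$, put $Z=WD$ and $T=FB$. Then (9) holds again. Also, $\|F\|\le1$ and $\|F\widehat B\|\le\eta$ give $\|T\|\le\min(1,\theta+\varepsilon)$.

Taking diagonal blocks in (9) first gives $\|Z\|\le C(\theta+\varepsilon)$, and then
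$$\|Z_{jj}-T_j\Sigma_LB_j^{\mathsf T}\|\le C(\gamma\theta+\varepsilon). \tag{11}$$
Next multiply the difference in (9) on the right by $B\Sigma_L^{-1}$ and take the rows in $G_j$. Since $\|R_j\|\le\gamma$,
$$\|T_j-Z_{jj}B_j\Sigma_L^{-1}\|\le C(\gamma\theta+\varepsilon). \tag{12}$$
For $j\notin\mathcal H$, (8) and (11) give $\|Z_{jj}\|\le C(\gamma\theta+\varepsilon)$.

For $j\in\mathcal H$, the matrix $\widehat N^{[j]}$ is within $\sqrt2\nu_\ell$ of
$$N^{[j]}=T_j\Lambda\,[T_j^{\mathsf T},\ B^{\mathsf T}\widehat B],$$
where $\Lambda$ belongs to the first fold. By (12), $\widehat N^{[j]}$ is within $\xi:=C(\gamma\theta+\varepsilon+\nu_\ell)$ of a matrix of rank at most $\operatorname{rank}D_{jj}$. These ranks sum to at most $18r$. Hence the algorithm keeps every singular value larger than $\xi$.

The projection $\Pi=I-P_{\mathcal U}$ is block diagonal, and we conclude that $\|\Pi_{jj}N^{[j]}\|\le2\xi$. There are two cases.

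- If $\theta\le1/2$, then $\sigma_{\min}(B^{\mathsf T}\widehat B)\ge\sqrt3/2$. The second block of $N^{[j]}$ gives $\|\Pi_{jj}T_j\|\le C\xi$.
- If $\theta>1/2$, the first block gives $\|\Pi_{jj}T_j\|\le\sqrt{2\kappa\xi}\le C(\sqrt\gamma\,\theta+\xi/\sqrt\gamma)$.

Combine either case with (11), and include the groups outside $\mathcal H$. Since $\Pi Z$ is block diagonal,
$$\|\Pi Z\|\le C\sqrt\gamma\,\theta+C_\gamma(\varepsilon+\nu_\ell).$$

For a unit $v\perp V_\ell$, the vector $w=W^{-1}v$ has norm at most $2$ and is orthogonal to $\mathcal U$. So $v^{\mathsf T}D=w^{\mathsf T}\Pi Z$, and (7) gives $\beta(V_\ell)\le\kappa(2\|\Pi Z\|+26\varepsilon)$. By Lemma B.2,
$$\theta_\ell\le C\sqrt\gamma\,\theta_{\ell-1}+C_\gamma(\varepsilon+\nu_\ell).$$
The first constant does not depend on $\gamma$. We fix $\gamma$ so that $C\sqrt\gamma\le1/4$.

**Combining the rounds:**

Iterating gives
$$\theta_K\le4^{-K}\theta_0+C_\gamma\sum_{a\ge1}4^{1-a}(\varepsilon+a^3\delta).$$
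By (10) and $4^{-K}(K+1)^3\le C2^{-K}$,
$$\theta_K\le C_\gamma\big\{\varepsilon+\delta+2^{-K}\min(1,\sqrt{rs/n})\big\}.$$
This proves (4), and (5) follows from (2). ∎

### B.2 Proofs of Theorem 4.2 & Proposition 4.3

**Upper bound:**

We must construct regular folds for an arbitrary design. Let $n$ be a sum of integers $k_i\ge2r_x$. Choose matrices $X^{(i)}$ with $k_i$ rows and Gram matrices $(k_i/n)X^{\mathsf T}X$. Their stack has the same Gram matrix as $X$, so it equals $OX$ for a computable orthogonal $O$. For Gaussian noise, $OE$ has the law of $E$. Thus $OY$ splits into independent regular blocks. In particular, the folds of Algorithm 1 exist whenever
$$n\ge16(K+1)^2r_x. \tag{13}$$
To avoid this condition for large $K$, we first reduce the design rank to $r$.

Take $t=5$. If $\sqrt{q/n_1}+h+\sqrt{(r+s)/n}$ exceeds a small absolute constant, then $\widehat P_{\rm mr}$ attains (6). Otherwise, halve the single-record sample and rotate the multi-record sample into three blocks of at least $n/4$ rows each.

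Apply Theorem 4.1 to block 1 and the first half, with $K$ a large absolute constant. Condition (13) holds for this block when $c$ is small. We obtain an orthonormal $\bar B$ with $\|\bar B\bar B^{\mathsf T}-P\|\le1/2$.

Let $\bar A$ be a least squares coefficient of $Y^{(2)}\bar B$ on $X^{(2)}$. Then
$$X^{(2)}(\bar A-AB^{\mathsf T}\bar B)=P_{X^{(2)}}E^{(2)}\bar B.$$
Given $\bar B$, the right side is isometric to an $r_x\times r$ Gaussian matrix with independent rows of covariance at most $3I$. Its norm is at most $C\sqrt{r_x}$ with probability at least $1-e^{-5}$. The blocks have proportional Gram matrices, so
$$\|X^{(3)}\bar A(B^{\mathsf T}\bar B)^{-1}-X^{(3)}A\|\le C\sqrt{r_x}.$$
For small $c$, it follows that $\bar X=X^{(3)}\bar A$ has rank $r$ and that all singular values of $P_{\bar X}X^{(3)}A$ are of order $\sqrt n$.

Let $O_1$ be an orthonormal basis of $\operatorname{col}(\bar X)\oplus\operatorname{col}(X^{(3)})^\perp$. Given the data already used, $O_1^{\mathsf T}Y^{(3)}$ follows a Gaussian regression with at least $n/5$ rows and design rank $r$. It satisfies Assumption 2 with an absolute $\kappa$.

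Apply Theorem 4.1 to this regression and the second half, with the least $K$ such that $4^K\ge n/(r+s)$. Condition (13) holds for the new regression because $n/(r+s)$ is large and $K$ is logarithmic in it. This attains (6) with failure probability at most $11e^{-5}<1/10$.

**A family of alternatives:**

We use two standard facts (Tsybakov, 2009, Chapter 2). Write KL for Kullback–Leibler divergence and $d_H$ for Hamming distance.

- *Assouad's lemma.* If laws indexed by $\{\pm1\}^k$ have KL at most $1/2$ between neighbors, every estimator $\widehat\omega$ has $\mathbb E_\omega d_H(\widehat\omega,\omega)\ge k/4$ for some $\omega$. As $d_H\le k$, this implies $\Pr_\omega(d_H\ge k/8)\ge1/7$.
- *Fano's inequality.* Among $M$ laws with pairwise KL at most $x$, every test has maximal error probability at least $1-(x+\log2)/\log M$.

Let $d\ge2$, $k=\lfloor d/2\rfloor$ and $0<\alpha\le1/4$. With $e_i$ the coordinate vectors of $\mathbb R^d$, define for $\omega\in\{\pm1\}^k$
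$$v_\omega=\mathbf 1+\alpha\sum_{i=1}^k\omega_i(e_{2i-1}-e_{2i}),\qquad u_\omega=v_\omega/\|v_\omega\|.$$
On any $q'\ge r+1$ coordinates we can form rank-$r$ projections in two ways:
$$P_\omega=u_\omega u_\omega^{\mathsf T}\oplus I_{r-1}\quad(d=q'-r+1),\qquad\text{or}\qquad P_\omega=I_d-u_\omega u_\omega^{\mathsf T}\quad(d=r+1).$$
Matrices are padded with zeros to size $q\times q$. Unless stated otherwise, we use the form with larger $d$, so that $d\ge q'/2$.

We have $\|u_\omega-u_{\omega'}\|^2=8\alpha^2d_H/(d+2k\alpha^2)$ and $u_\omega^{\mathsf T}u_{\omega'}\ge0$. Consequently,
$$\frac{2\alpha^2d_H}d\le\|P_\omega-P_{\omega'}\|^2=\tfrac12\|P_\omega-P_{\omega'}\|_F^2\le\frac{8\alpha^2d_H}d. \tag{14}$$

Fix one member $P_*=B_*B_*^{\mathsf T}$, so that $\|P_\omega-P_*\|\le2\alpha$. Let $O_X$ have $r$ orthonormal columns in $\operatorname{col}(X)$. Take $\Sigma_e=I$ and $\mathbb EY=\sqrt n\,O_XB_*^{\mathsf T}P_\omega$. Then $\Lambda$ has eigenvalues in $[3/4,1]$, and neighboring laws of $Y$ have KL at most $8n\alpha^2/d$.

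Suppose neighboring joint laws have KL at most $1/2$. Round any estimator to the nearest $P_\omega$ and apply Assouad's lemma. By (14) and $k\ge d/3$, the estimator has error at least $\alpha/7$ with probability at least $1/7$ under some $\omega$.

**The four terms of the lower bound:**

Put $\alpha_0=\frac14\min(1,\sqrt{d/n})$. We specify the single-record law in four ways.

(a) Take $q'=q$, $\Phi=P_\omega$ and $\widetilde\Sigma_e=I$. Since $(I+P_\omega)^{-1}=I-P_\omega/2$, each single record contributes KL equal to $\|P_\omega-P_{\omega'}\|_F^2/8$. For neighbors this is at most $2\alpha^2/d$. So $\alpha=\frac14\min\{1,\sqrt{d/(n+n_1)}\}$ is admissible, and the error is at least of order $\min\{1,\sqrt{q/(n+n_1)}\}$.

In the other three cases, the law of $\widetilde Y$ does not depend on $\omega$.

(b) For $h>0$, take $q'=q$, $\Phi=P_\omega$, $\widetilde\Sigma_e=2I+P_*-P_\omega$ and $\alpha=\min(\alpha_0,h/2)$. This gives order $\min(1,h,\sqrt{q/n})$.

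(c) If $s>r$, use the $q'=s$ coordinates of a largest group. Take $\Phi=P_\omega$, $\widetilde\Sigma_e=2I-P_\omega$ and $\alpha=\alpha_0$. The noise covariance is block diagonal, and we get order $\min(1,\sqrt{s/n})$.

(d) Use the second form, with $d=r+1$ and $\alpha=\alpha_0$. Put
$$D_\omega=\operatorname{diag}(v_\omega)^{-1}-I_d,\qquad\Phi=I_d-\mathbf 1\mathbf 1^{\mathsf T}/d+D_\omega,\qquad\widetilde\Sigma_e=2I_q-D_\omega.$$
Then $\Phi v_\omega=0$ and $\|D_\omega\|\le1/3$. By Weyl's inequality, $\Phi$ has $r$ eigenvalues in $[2/3,4/3]$, and its range is that of $P_\omega$. The noise covariance is diagonal, and we get order $\min(1,\sqrt{r/n})$.

All these models belong to $\mathcal P(h)$. Their largest lower bound is at least a constant multiple of (6).

**Very small $n$:**

Suppose $1\le n\le c\log q$. If $r>q/2$, case (d) gives a constant lower bound. Otherwise, for $r\le i\le q$, take
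$$B=[e_1,\dots,e_{r-1},e_i],\quad\mathbb EY=\sqrt n\,O_XB^{\mathsf T},\quad\Sigma_e=I,\quad\Phi=P,\quad\widetilde\Sigma_e=2I-P. \tag{15}$$
These are at least $q/2$ models with diagonal noise, pairwise KL equal to $n$, and projections at distance one. Fano's inequality completes the proof of Theorem 4.2. ∎

**Proof of Proposition 4.3:**

Use construction (c) on all $q$ coordinates. Any estimator has error at least $c\min(1,\sqrt{q/n})$ with probability at least $1/7$ under some $\omega$. Rotate the outcomes so that this $P_\omega$ becomes diagonal. Both noise covariances are then diagonal, and the error distribution of an equivariant estimator is unchanged.

For estimators that ignore $\widetilde Y$, use (a) with $n_1=0$. For estimators that ignore $Y$, use (d) with $\alpha=1/4$. ∎

### B.3 Proof of Theorem 4.4

**The estimator:**

For each $s$, consider the distance from $\widehat\Sigma-\Phi'$ to the set of matrices that are block diagonal for some partition into groups of size at most $s$. Let $\widehat\Phi^{(s)}$ minimize this distance, to within $\eta$, over all $\Phi'$ of rank at most $r$.

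The candidate spaces and their complexities are
$$V=\operatorname{col}(\widehat\Phi^{(s)})+\mathbb R^G,\qquad|G|=\min(q,216rs),\qquad d(V)=217rs\log(eq/s),$$
together with $V=\mathbb R^q$, for which $d(V)=q$. Repeated spaces count as separate candidates. Then $\dim V\le d(V)$, and counting subsets gives
$$\sum_Ve^{-d(V)}\le e^{-q}+\sum_{s\ge1}e^{-s}\le1.$$

Put $\operatorname{pen}(V)=C_1\phi\big((2d(V)+t)/n\big)$. Following the comparison principle of Goldenshluger and Lepski (2011), let $\widehat V$ minimize
$$\operatorname{crit}(V)=\max_{V'}\big\{\|\widehat\Gamma_{V+V'}-\widehat\Gamma_V\|-\operatorname{pen}(V')\big\}+\operatorname{pen}(V).$$
The estimator is the projection onto the fit in $\widehat V$.

**Existence of good candidates:**

Work on the single-record event of Lemma B.1 with $u=t$. Fix $s$, and put
$$\varepsilon_s=h_s+C_1\phi\big((q+t)/n_1\big),\qquad N=\Phi-\widehat\Phi^{(s)}.$$
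Then $\operatorname{rank}N\le2r$ and $\|N-(S'-S)\|\le3\varepsilon_s$. Here $S$ and $S'$ are block diagonal for two possibly different partitions into groups of size at most $s$.

Write $N=UO^{\mathsf T}$, where $O$ has at most $2r$ orthonormal columns. Apply Lemma A.2 to $U$ with singleton groups and $\gamma=1/(6\sqrt s)$. Then $W$ is diagonal, and $\mathcal N(W)$ is a coordinate subspace of dimension at most $216rs$. Any $s$ rows of $R$ form a matrix of norm at most $1/6$. Hence any $s$ rows of $WN$ form a matrix of norm at most $\|WN\|/6+\eta$.

Let $\mathcal D$ and $\mathcal D'$ be the maps that keep the diagonal blocks of the two partitions. They commute and do not increase the operator norm. The map $(\mathrm{id}-\mathcal D)(\mathrm{id}-\mathcal D')$ has norm at most $4$ and annihilates $W(S'-S)$. Since
$$\mathrm{id}=(\mathrm{id}-\mathcal D)(\mathrm{id}-\mathcal D')+\mathcal D+\mathcal D'-\mathcal D\mathcal D',$$
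we obtain $\|WN\|\le12\varepsilon_s+3(\|WN\|/6+\eta)$. Thus $\|WN\|\le30\varepsilon_s$.

A unit vector $v$ orthogonal to $\operatorname{col}(\widehat\Phi^{(s)})+\mathcal N(W)$ has $\|v^{\mathsf T}\Phi\|=\|(W^{-1}v)^{\mathsf T}WN\|\le60\varepsilon_s$. So some candidate at level $s$ has $\beta(V)\le60\kappa\varepsilon_s$.

**Selection:**

The candidates are independent of $Y$. Apply Lemma B.1 to each $V+V'$ with $u=t+d(V)+d(V')$. Since $\beta(V+V')\le\beta(V)$ and $\phi$ is subadditive, Lemma B.2 gives
$$\|\widehat\Gamma_{V+V'}-\Gamma\|\le2\kappa\beta(V)+\operatorname{pen}(V)+\operatorname{pen}(V')$$
for all pairs, with probability at least $1-e^{-t}$. Using this bound also with $V'=V$ shows that $\operatorname{crit}(V)\le4\kappa\beta(V)+4\operatorname{pen}(V)$. For every candidate $V$,
$$\begin{aligned}\|\widehat\Gamma_{\widehat V}-\Gamma\|&\le\|\widehat\Gamma_{\widehat V}-\widehat\Gamma_{\widehat V+V}\|+\|\widehat\Gamma_{\widehat V+V}-\Gamma\|\\&\le\operatorname{crit}(\widehat V)+2\operatorname{pen}(V)+2\kappa\beta(V)\\&\le6\kappa\beta(V)+6\operatorname{pen}(V).\end{aligned}$$
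Take $V$ to be a good candidate or $\mathbb R^q$, and apply Lemma B.2. The error never exceeds one, so $\phi(x)$ may be replaced by $2\sqrt x$. This proves the upper bound.

**Lower bound:**

Cases (a)–(d) still apply, so only the term $s\log(eq/s)$ remains. This term is at most $q$. We may therefore assume that $q/(r+s)$ exceeds a large absolute constant.

We use a sparse packing of the kind used by Vu and Lei (2013). Among the last $q-r$ coordinates, choose $k=s-1$ disjoint sets of size $M=\lfloor(q-r)/k\rfloor$. Consider the unit vectors with one entry $k^{-1/2}$ in each set. At most $2^kM^{k/2}$ of them differ from a given one in at most $k/2$ sets. Greedy selection gives a family $\mathcal W$ with
$$1\le\|w-w'\|^2\le2\quad(w\ne w'),\qquad\log|\mathcal W|\ge\tfrac k2\log(M/4)\ge\max\{2,\ c\,s\log(eq/s)\}.$$

In (15), replace $e_i$ by $(e_r+\alpha w)/\sqrt{1+\alpha^2}$, where $\alpha^2=\min\{1,\log|\mathcal W|/(4n)\}$. Each noise covariance is block diagonal, with one group of size $s$ and otherwise singletons. The law of $\widetilde Y$ is the same in all these models. Their pairwise KL is at most $n\alpha^2$, and their projections are at least $\alpha/2$ apart.

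By Fano's inequality, every estimator has error at least $\alpha/4$ with probability at least $1/3$ under one of these models. ∎
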